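\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vtau}{\bm{\tau}}
\newcommand{\valpha}{\bm{\alpha}}
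\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Fair Performance Metric Elicitation with a Single Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{How much machinery does it take to elicit a fair performance metric?} The main theorem of Hiranandani, Narasimhan, and Koyejo (2020) says that misclassification costs, fairness violation weights, and their trade-off can be recovered from noisy pairwise comparisons, with logarithmically many queries per unknown. We give a one-page, self-contained proof of this guarantee. It rests on a new procedure that measures everything against one reference classifier by ordinary bisection. The procedure needs fewer assumptions, and its errors are linear in the feedback noise. Some change of procedure is necessary, since the original one can miss the trade-off under the stated assumptions.
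\end{abstract}

\section{Introduction}
\label{sec:intro}

Evaluating a classifier that serves several groups requires three choices: a cost for each kind of error, a cost for each disparity between groups, and a balance between the two. Metric Elicitation~\cite{binary,multiclass} infers such choices from an oracle who compares pairs of classifiers. Hiranandani et al.~\cite{fair} brought this framework to group fairness under the name \emph{Fair Performance Metric Elicitation} (FPME). Their Theorem~1 bounds the number of queries and the recovery error for all three components.

Their argument restricts the metric to regions on which it is linear, and applies the convergence theorem for a coordinate-wise search over a sphere~\cite[Theorem~2]{multiclass} in each region. Each search yields a slope only up to its own unknown scale, and much of the remaining work goes into restoring these scales. It involves an elimination between two slopes for each partition of the groups, a sensitivity analysis of the resulting ratios and of a linear system, and a further search for the trade-off that is justified by a quasiconcavity lemma.

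We observe that the scales need not be lost, because the oracle can compare classifiers from \emph{different} regions. If one side of every query is a multiple of the same reference perturbation, then all slopes come out in the same unit. Each fairness weight is then a signed sum of three measurements, and the trade-off is a ratio of norms.

\textbf{Contributions.} We prove all the query and error bounds of~\cite[Theorem~1]{fair}, for any number of classes and groups, in the same query and noise model (Corollary~\ref{cor:main}). The proof uses no outside result. It gives explicit constants and linear dependence on the noise (Theorem~\ref{thm:main}), and of the original regularity conditions it keeps only the one bounding the trade-off away from $0$ and $1$. The bounds are attained by our Algorithm~\ref{alg:main}, which takes a subset of the original inputs. We do not prove them for the algorithm printed in~\cite{fair}; for that algorithm they are false in general (Proposition~\ref{prop:counter}).

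\textbf{Notations.} We write $[k]=\{1,\dots,k\}$, and $\odot$ for the entrywise product. Absolute values, positive parts $(\cdot)_+$, and inequalities act on vectors entrywise. The all-ones vector in $\mathbb{R}^q$ is $\one$, and $\valpha_1,\dots,\valpha_q$ is the standard basis.

\section{Background}
\label{sec:background}

We recall the setting of~\cite{fair}. An example has features $X$, a group $G\in[m]$, and a label $Y\in[k]$, where $m,k\ge2$. Each group $g$ has its own randomized classifier $h^g$.

\emph{Group-specific rates:} The $q=k^2-k$ probabilities $R^g_{ij}=\mathbb{P}(h^g=j\mid Y=i,G=g)$ with $i\ne j$ form a vector $\vr^g$. Let $\Rcal^g\subseteq[0,1]^q$ be the set of such vectors as $h^g$ varies. A \emph{profile} $\vr^{1:m}=(\vr^1,\dots,\vr^m)$ is feasible if it lies in $\Rcal^1\times\dots\times\Rcal^m$.

\emph{Overall rates:} The rates on the whole population are $\sum_g\vtau^g\odot\vr^g$, where the entry of $\vtau^g$ in position $(i,j)$ is $\mathbb{P}(G=g\mid Y=i)$. We use only that $\vtau^g\ge0$ and $\sum_g\vtau^g=\one$.

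\subsection{Fair Performance Metric}

For a family $\vB=(\vb^{uv})_{1\le u<v\le m}$ of $M=\binom m2$ vectors in $\mathbb{R}^q$, let $\norm{\vB}_{2,1}=\sum_{u<v}\norm{\vb^{uv}}_2$. This norm is at least the Euclidean norm $\norm{\mathrm{vec}(\vB)}_2$ of the stacked vectors.

\begin{definition}[Fair Performance Metric~\cite{fair}]
\label{def:metric}
Let $\va\ge0$ and $\vB\ge0$ satisfy $\norm{\va}_2=\norm{\vB}_{2,1}=1$, and let $\lambda\in[0,1]$. The metric with these parameters is
\begin{equation}
\Psi(\vr^{1:m})=(1-\lambda)\Big\langle\va,\sum_{g}\vtau^g\odot\vr^g\Big\rangle+\lambda\sum_{u<v}\inner{\vb^{uv}}{|\vr^u-\vr^v|}.
\label{eq:metric}
\end{equation}
\end{definition}

\subsection{Problem Statement}

\begin{definition}[Oracle Query]
A query is a pair of feasible profiles. The correct response $\Omega(\vr_1^{1:m},\vr_2^{1:m})$ is $1$ if $\Psi(\vr_1^{1:m})>\Psi(\vr_2^{1:m})$, and $0$ otherwise.
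\end{definition}

Let $\vo=\one/k$ be the rates of uniform guessing. As in~\cite[Algorithm~1]{fair}, we are given the oracle, a tolerance $\epsilon>0$, and a solid sphere $\Scal_\rho\subseteq\Rcal^1\cap\dots\cap\Rcal^m$ with center $\vo$ and radius $\rho>0$. The task is to estimate $(\va,\vB,\lambda)$. For completeness, Appendix~\ref{app:sphere} determines when such a sphere exists.

\section{Geometry of the Query Space}
\label{sec:geometry}

All our queries move a set of groups away from $\vo$ by a common nonnegative vector. For $\sigma\subseteq[m]$ and $\vx\ge0$ with $\norm{\vx}_2\le1$, let $\vp(\sigma,\vx)$ be the profile that assigns $\vo+\rho\vx$ to the groups in $\sigma$ and $\vo$ to the others. Both rates lie in $\Scal_\rho$, so this profile is feasible.

\begin{prop}[Slopes]
\label{prop:slopes}
For each $\sigma\subseteq[m]$ there is a vector $\vf^\sigma\ge0$ with $\norm{\vf^\sigma}_2\le1$ such that, for all $\vx$ as above,
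\begin{equation}
\Psi(\vp(\sigma,\vx))=\Psi(\vo,\dots,\vo)+\rho\inner{\vf^\sigma}{\vx}.
\label{eq:linear}
\end{equation}
These vectors satisfy
\begin{equation}
\vf^{[m]}=(1-\lambda)\va,\qquad \tfrac12\big(\vf^{\{u\}}+\vf^{\{v\}}-\vf^{\{u,v\}}\big)=\lambda\vb^{uv}\quad(u<v).
\label{eq:cut}
\end{equation}
\end{prop}

The constant term in~\eqref{eq:linear} does not depend on $\sigma$. It therefore cancels even when the two sides of a query move different sets of groups.

\section{Metric Elicitation}
\label{sec:elicitation}

Our reference is the profile $\vp([m],\one/\sqrt q)$, which raises all error rates of all groups equally. It defines the unknown unit
\[
\kappa=\inner{\vf^{[m]}}{\one/\sqrt q}=(1-\lambda)\norm{\va}_1/\sqrt q .
\]
Since $1\le\norm{\va}_1\le\sqrt q$, we have
\begin{equation}
(1-\lambda)/\sqrt q\le\kappa\le1.
\label{eq:kappa}
\end{equation}
To measure $f^\sigma_i$ in this unit, we choose $t\in[0,1]$ and pose the query
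\begin{equation}
\Omega\big(\,\vp([m],\,t\one/\sqrt q),\ \vp(\sigma,\,(1-t)\valpha_i)\,\big).
\label{eq:query}
\end{equation}
By~\eqref{eq:linear}, it compares $t\kappa$ with $(1-t)f^\sigma_i$. The two sides balance when $t/(1-t)=f_i^\sigma/\kappa$, and bisection locates this point. Lines 1--7 of Algorithm~\ref{alg:main} thus produce vectors $\vz^\sigma\approx\vf^\sigma/\kappa$. The remaining lines pose no queries.

\begin{algorithm}[t]
\caption{FPME with a Single Reference}
\label{alg:main}
\textbf{Input:} sphere $\Scal_\rho$, tolerance $\epsilon\in(0,\frac12]$, oracle $\Omega$. Let $N=\lceil2\log_2(1/\epsilon)\rceil$.
\begin{algorithmic}[1]
\FOR{$\sigma=[m]$, and then every other $\sigma\subseteq[m]$ of size $1$ or $2$}
\FOR{$i=1,\dots,q$}
\STATE $[t_-,t_+]\leftarrow[0,1]$
\FOR{$N$ rounds}
\STATE Pose the query~\eqref{eq:query} at $t=(t_-+t_+)/2$.
\STATE Set $t_+\leftarrow t$ if the response is $1$, and $t_-\leftarrow t$ otherwise.
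\ENDFOR
\STATE $z^\sigma_i\leftarrow t/(1-t)$, where $t=(t_-+t_+)/2$
\ENDFOR
\ENDFOR
\STATE $A\leftarrow\norm{\vz^{[m]}}_2$ and $\hat\va\leftarrow\vz^{[m]}/A$
\STATE $\vy^{uv}\leftarrow\frac12(\vz^{\{u\}}+\vz^{\{v\}}-\vz^{\{u,v\}})_+$ for all $u<v$
\STATE $S\leftarrow\sum_{u<v}\norm{\vy^{uv}}_2$ and $\hat\vb^{uv}\leftarrow\vy^{uv}/S$ \quad (if $S=0$, take any $\hat\vB\ge0$ with $\norm{\hat\vB}_{2,1}=1$)
\STATE $\hat\lambda\leftarrow S/(A+S)$
\end{algorithmic}
\textbf{Output:} $\hat\va,\hat\vB,\hat\lambda$
\end{algorithm}

\subsection{Eliciting the Misclassification Cost: Line 8 in Algorithm 1}

By~\eqref{eq:cut}, $\vz^{[m]}$ estimates $(1-\lambda)\va/\kappa$. Its direction estimates $\va$, and its length $A$ estimates $(1-\lambda)/\kappa$. Every midpoint lies in $(0,1)$, so $0<A<\infty$.

\subsection{Eliciting the Fairness Violation: Lines 9--10 in Algorithm 1}

Again by~\eqref{eq:cut}, $\vy^{uv}$ estimates $\lambda\vb^{uv}/\kappa$. Normalizing gives $\hat\vB$, and the normalizer $S$ estimates $\lambda/\kappa$. The same formula covers $m=2$ and $m>2$. Note that $\vy^{uv}=S\hat\vb^{uv}$ even when $S=0$.

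\subsection{Eliciting the Trade-off: Line 11 in Algorithm 1}

The numbers $A$ and $S$ measure $1-\lambda$ and $\lambda$ in the same unit, which cancels in $S/(A+S)$.

\section{Guarantees}
\label{sec:guarantees}

We use the noise model of~\cite{fair}.

\begin{definition}[Oracle Feedback Noise]
\label{def:noise}
An oracle has noise $\epsilon_\Omega\ge0$ if it gives the correct response to every query whose two profiles differ in $\Psi$ by more than $\epsilon_\Omega$. Its other responses are arbitrary.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\Psi$ be a fair performance metric with $0<\lambda<1$, let the oracle have noise $\epsilon_\Omega$, and let $0<\epsilon\le\frac12$. Algorithm~\ref{alg:main} uses $qN$ queries for $\hat\va$, at most $3MqN$ more for $\hat\vB$, and no more for $\hat\lambda$. With
\[
E=\frac{4\sqrt q}{1-\lambda}\Big(\epsilon^2+\frac{\epsilon_\Omega}{\rho}\Big),
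\]
its output satisfies
\[
\norm{\va-\hat\va}_2\le\frac{2E}{1-\lambda},\qquad
\norm{\vB-\hat\vB}_{2,1}\le\frac{3ME}{\lambda},\qquad
|\lambda-\hat\lambda|\le\frac{3ME}{2}.
\]
\end{theorem}

The original bounds follow. They involve the radius $\varrho<\rho$ of a second sphere, which our algorithm does not use.

\begin{corollary}[The guarantee of {\cite[Theorem~1]{fair}}]
\label{cor:main}
Suppose also that $0<c_2<\lambda<c_1<1$, and let $0<\varrho<\rho$. With constants that depend only on $c_1$ and $c_2$, Algorithm~\ref{alg:main} obtains
\begin{itemize}
\item $\hat\va$ from $O(q\log\frac1\epsilon)$ queries, where $\norm{\va-\hat\va}_2=O\big(\sqrt q\,(\epsilon+\sqrt{\epsilon_\Omega/\rho})\big)$;
\item $\hat\vB$ from $O\big(\binom m2q\log\frac1\epsilon\big)$ queries, where $\norm{\mathrm{vec}(\vB)-\mathrm{vec}(\hat\vB)}_2=O\big(mq\,(\epsilon+\sqrt{\epsilon_\Omega/\rho})\big)$;
\item $\hat\lambda$ with no further queries, where $|\lambda-\hat\lambda|=O\Big(\epsilon+\sqrt{\epsilon_\Omega/\varrho}+\sqrt{mq(\epsilon+\sqrt{\epsilon_\Omega/\rho})/\varrho}\Big)$.
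\end{itemize}
\end{corollary}

The original statement allows $O(\log\frac1\epsilon)$ further queries for $\hat\lambda$. It also assumes that $\Psi$ is $1$-Lipschitz, that $\varrho\gg\epsilon_\Omega$, that the entries of $\va$ and of certain slopes are bounded away from zero, and that $\inner{\va}{\sum_{v\ge2}\vb^{1v}}\ne1$. We need none of these conditions. The restriction $\epsilon\le\frac12$ loses nothing, since for larger $\epsilon$ any normalized output meets the three error bounds.

The next statement shows that a correct proof has to change the original algorithm or strengthen its assumptions.

\begin{prop}
\label{prop:counter}
There is an instance with $k=m=2$ that satisfies all hypotheses of \cite[Theorem~1]{fair}, and on which Algorithm~1 of~\cite{fair} does not meet all three error bounds.
\end{prop}

\section{Related Work}

The problem, the common sphere, and the target bounds are due to Hiranandani et al.~\cite{fair}; see also the thesis~\cite{thesis}. So are two ideas that we keep: equal rates across groups remove the fairness term, and splitting the groups into two blocks with rate differences of known sign makes the metric linear. In particular, they use profiles of the form $\vp(\{1\},\vx)$ for the trade-off. We know of no other proof of their guarantee. The follow-up~\cite{quadratic} treats quadratic discrepancies, and again reconstructs the metric from separately normalized slopes.

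Measuring a preference by finding a point of indifference against a reference is classical in decision analysis~\cite{keeney}. For linear metrics, one binary search per weight is used in~\cite{multiclass} for the diagonal case and by Ge et al.~\cite{ge}. Zilberstein et al.~\cite{zilberstein} study cutting-plane and sieving methods for linear utilities under similar noise. The second identity in~\eqref{eq:cut} is the familiar way to read an edge weight from three cut values; see Rubinstein et al.~\cite{rsw}. Cohen-Addad et al.~\cite{cohen} point out that this route is unavailable when cuts can only be compared. It is available here because the two sides of a query can be scaled continuously. Our contribution is to combine these tools through one reference shared by all the linear regions, whose value is bounded below by~\eqref{eq:kappa}.

\section{Discussion Points and Future Work}

\begin{itemize}
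\item \textbf{Finite samples.} Suppose that estimation error changes $\Psi$ by at most $\zeta$ on each queried profile. The responses then obey Definition~\ref{def:noise} with $\epsilon_\Omega+2\zeta$ in place of $\epsilon_\Omega$, so Theorem~\ref{thm:main} applies. The algorithm never uses the prevalences $\vtau^g$.
\item \textbf{Extreme trade-offs.} The metric does not depend on $\va$ when $\lambda=1$, or on $\vB$ when $\lambda=0$. Some condition on $\lambda$ is therefore needed.
\item \textbf{Sharper bounds.} The term $\epsilon^2$ in Theorem~\ref{thm:main} only reflects a doubled number of rounds. The real gain is in $\epsilon_\Omega$, which enters linearly instead of through a square or fourth root. We do not claim that the factor $M\sqrt q$ is optimal.
\end{itemize}

\section{Conclusion}

Once all slopes are measured in a common unit, the FPME guarantee follows from a cut identity, the invariant of a bisection, and the triangle inequality.

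\appendix

\section{Proofs and Details of Section~\ref{sec:geometry}}

\begin{proof}[Proof of Proposition~\ref{prop:slopes}]
In the profile $\vp(\sigma,\vx)$, the discrepancy $|\vr^u-\vr^v|$ equals $\rho\vx$ if exactly one of $u,v$ lies in $\sigma$, and vanishes otherwise. Substituting in~\eqref{eq:metric} gives~\eqref{eq:linear} with
\[
\vf^\sigma=(1-\lambda)\,\va\odot\sum_{g\in\sigma}\vtau^g\;+\;\lambda\sum_{u<v:\ |\{u,v\}\cap\sigma|=1}\vb^{uv}.
\]
This vector is nonnegative, and its norm is at most $(1-\lambda)\norm{\va}_2+\lambda\norm{\vB}_{2,1}=1$. For $\sigma=[m]$, the first sum is $\one$ and the second is empty. In $\vf^{\{u\}}+\vf^{\{v\}}-\vf^{\{u,v\}}$, the term $\lambda\vb^{uv}$ appears twice and all other terms cancel.
\end{proof}

\subsection{Existence of the Sphere}
\label{app:sphere}

The sphere is an input both here and in~\cite{fair}, so the guarantees do not depend on this subsection. Let $\mu^g_i$ be the law of $X$ given $Y=i$ and $G=g$.

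\begin{remark}
A sphere $\Scal_\rho$ exists if and only if $\mu^g_1,\dots,\mu^g_k$ are linearly independent for every $g$.
\end{remark}

\begin{proof}
Fix $g$. If the laws are independent, no nonzero vector is orthogonal to the range of the map $\psi\mapsto(\int\psi\,d\mu^g_i)_{i\in[k]}$ on bounded measurable functions. Hence there are bounded $\psi_1,\dots,\psi_k$ for which $(\int\psi_l\,d\mu^g_i)_{i,l}$ is the identity matrix. For every small enough $k\times k$ matrix $H$ with zero row sums, predicting $j$ with probability $1/k+\sum_lH_{lj}\psi_l(X)$ defines a classifier with rates $1/k+H_{ij}$. So $\vo$ is interior to $\Rcal^g$.

Conversely, suppose that $\sum_i\gamma_i\mu^g_i=0$ with $\gamma_l\neq0$, and take $j\ne l$. All classifiers satisfy $\sum_i\gamma_iR^g_{ij}=0$, where $R^g_{jj}=1-\sum_{j'\ne j}R^g_{jj'}$. This is a nontrivial affine constraint, so $\Rcal^g$ has empty interior.
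\end{proof}

This condition should replace Assumption~1 of~\cite{fair}, which is used there to supply the sphere. That assumption asks only for distinct posterior class probabilities, and it can hold when $X$ is constant.

\section{Proofs of Section~\ref{sec:guarantees}}

\subsection{The Elicitation Guarantees}

\begin{lemma}
\label{lem:measure}
In the setting of Theorem~\ref{thm:main}, if $E\le2$, then $\norm{\kappa\vz^\sigma-\vf^\sigma}_2\le E$ for every $\sigma$ used by Algorithm~\ref{alg:main}.
\end{lemma}

\begin{proof}
Drop the superscript $\sigma$, and put $\delta=\epsilon^2+\epsilon_\Omega/\rho$. Fix $i$. By~\eqref{eq:linear}, the two profiles in~\eqref{eq:query} differ in $\Psi$ by $\rho D(t)$, where $D(t)=t\kappa-(1-t)f_i$. The inequalities
\[
D(t_-)\le\epsilon_\Omega/\rho\qquad\text{and}\qquad D(t_+)\ge-\epsilon_\Omega/\rho
\]
hold at the start, and by Definition~\ref{def:noise} each round preserves them. The slope of $D$ lies in $[0,2]$, and the final midpoint $t$ is within $\epsilon^2/2$ of both endpoints. Hence $|D(t)|\le\delta$. Dividing by $1-t$ gives
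\[
|\kappa z_i-f_i|\le\delta(1+z_i).
\]
Now let $e=\norm{\kappa\vz-\vf}_2$. Since $\norm{\vf}_2\le1$, we have $\norm{\vz}_2\le(1+e)/\kappa$. By the definition of $E$ and~\eqref{eq:kappa}, both $\delta\sqrt q$ and $\delta/\kappa$ are at most $E/4$. Therefore
\[
e\le\delta\sqrt q+\delta\norm{\vz}_2\le\frac E4+\frac E4(1+e)\le\frac E2+\frac e2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each set $\sigma$ costs $qN$ queries, and at most $m+M\le3M$ sets follow $[m]$. All three errors are at most $2$, so we may assume $E\le2$.

Taking positive parts does not increase the distance to a nonnegative vector. Thus Lemma~\ref{lem:measure} and~\eqref{eq:cut} give
\begin{equation}
\norm{\kappa A\,\hat\va-(1-\lambda)\va}_2\le E,\qquad
\norm{\kappa S\,\hat\vB-\lambda\vB}_{2,1}\le\tfrac32ME.
\label{eq:raw}
\end{equation}
For unit vectors $\vw,\hat\vw$ in any norm and scalars $s,\hat s\ge0$, the triangle inequality gives
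\begin{equation}
|\hat s-s|\le\norm{\hat s\hat\vw-s\vw},\qquad
s\norm{\hat\vw-\vw}\le|s-\hat s|+\norm{\hat s\hat\vw-s\vw}\le2\norm{\hat s\hat\vw-s\vw}.
\label{eq:unit}
\end{equation}
The second part of~\eqref{eq:unit} turns~\eqref{eq:raw} into the bounds for $\hat\va$ and $\hat\vB$. The first part gives $|\kappa A-(1-\lambda)|\le E$ and $|\kappa S-\lambda|\le\frac32ME$. Since $(1-\hat\lambda)S=\hat\lambda A$ and $0\le\hat\lambda\le1$,
\[
|\hat\lambda-\lambda|=\big|(1-\hat\lambda)(\kappa S-\lambda)-\hat\lambda\big(\kappa A-(1-\lambda)\big)\big|\le\tfrac32ME. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The query counts follow from $N\le3\log_2(1/\epsilon)$. Let $\eta=\epsilon+\sqrt{\epsilon_\Omega/\rho}$, so that $E=O(\sqrt q\,\eta^2)$. By Theorem~\ref{thm:main}, the error of $\hat\va$ is $O((\sqrt q\,\eta)^2)$, and the errors of $\hat\vB$ and $\hat\lambda$ are $O((mq\eta)^2)$. Each error is also at most $2$, and $\min(1,x^2)\le\min(x,\sqrt x)$ for $x\ge0$. The three errors are therefore $O(\sqrt q\,\eta)$, $O(mq\eta)$, and $O(\sqrt{mq\eta})$. Finally, $\varrho<\rho\le1$ because $\Scal_\rho\subseteq[0,1]^q$.
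\end{proof}

\subsection{A Counterexample for the Original Algorithm}

Nothing above depends on this subsection. We first recall how the trade-off is found in~\cite[Algorithm~4]{fair} when $m=2$. The algorithm has estimates $\hat\va,\hat\vb$ from its first two parts, and a sphere $\Scal^+_\varrho\subset\Scal_\rho$ with center $\vc$ whose points are all at least $\vo$. To a candidate $\theta\in[0,1]$ it assigns the profile $(\vs_\theta,\vo)$, where
\[
\vs_\theta=\vc+\varrho\,\vw_\theta/\norm{\vw_\theta}_2,\qquad \vw_\theta=(1-\theta)\,\vtau^1\odot\hat\va+\theta\,\hat\vb .
\]
By comparing such profiles, it halves an interval of candidates until the length is at most $\epsilon$, and returns the midpoint. It keeps the left half whenever the responses favor the smaller candidates.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $X=Y$, so that $\Rcal^1=\Rcal^2=[0,1]^2$. Take $\rho=\frac12$, $\varrho=\frac1{10}$, $\vc=\vo+\frac15\one$, and
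\[
\vtau^1=(\tfrac13,\tfrac23),\qquad \va=(1,1)/\sqrt2,\qquad \vb=\vb^{12}=(1,2)/\sqrt5,\qquad \lambda=\tfrac13 .
\]
Assumption~1 of~\cite{fair} holds because $X=Y$. For their Assumption~2, we have $\va>0$ and $\inner{\va}{\vb}=3/\sqrt{10}\ne1$, and the numbers $(1-\lambda)a_i\tau^g_i\pm\lambda b_i$ are nonzero because $\sqrt{10}$ is irrational. The noise will tend to zero, so $\varrho\gg\epsilon_\Omega$. The Euclidean Lipschitz constant of $\Psi$ is at most $\frac23\cdot\frac{\sqrt5}3+\frac{\sqrt2}3<1$.

Suppose that the three bounds hold, and let $\epsilon\to0$. Let the oracle respond correctly during the first two parts. The bounds for $\epsilon_\Omega=0$ then give $\hat\va=\va+O(\epsilon)$ and $\hat\vb=\vb+O(\epsilon)$. Since $\vtau^1\odot\va=\sqrt{5/18}\,\vb$, it follows that $\vs_\theta=\vc+\varrho\vb+O(\epsilon)$ uniformly in $\theta$. Any two profiles compared in the third part thus differ in $\Psi$ by $O(\epsilon)$.

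For small $\epsilon$, an oracle with noise $\epsilon_\Omega=\sqrt\epsilon$ may therefore respond correctly in the first two parts and always favor the smaller candidate in the third. Then $\hat\lambda\le\epsilon$, so $|\lambda-\hat\lambda|\to\frac13$, whereas the claimed bound tends to $0$.
\end{proof}

\end{document}
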